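# A short convergence proof for stochastic variance-reduced Gaussian variational inference on the Bures–Wasserstein manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward schemes in the Bures–Wasserstein space compute Gaussian approximations of a target distribution from one sample per iteration. Luu et al. added a control variate to such a scheme and proved convergence bounds for convex and strongly convex potentials. Their analysis bounds the gradient noise by the distance to the optimum, and must then control the resulting feedback. We give a short proof in which this feedback never arises: the noise of an iteration is paid for by the decrease of the trace of the covariance matrix in the forward step. Adding a multiple of this trace to the squared Wasserstein distance gives one inequality that telescopes in both cases. We recover both bounds with smaller constants and obtain guarantees for every step size below the inverse smoothness constant.

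## 1 Introduction

Gaussian variational inference (VI) replaces a target $\pi\propto e^{-V}$ on $\mathbb R^d$ by a Gaussian closest to it in Kullback–Leibler divergence. Writing $\mathrm{BW}(\mathbb R^d)$ for the non-degenerate Gaussians, the problem is to find
$$
\hat\pi=\mathcal N(\hat m,\hat\Sigma)\in\operatorname*{arg\,min}_{\mu\in \mathrm{BW}(\mathbb R^d)}\mathcal F(\mu),\qquad \mathcal F(\mu)=\mathbb E_\mu V+\mathscr H(\mu),
$$
where $\mathscr H$ is the negative entropy. Lambert et al. (2022) approached it by gradient descent in the Bures–Wasserstein (BW) geometry. Diao et al. (2023) treated the entropy by a proximal step, which gives stochastic Gaussian VI (SGVI). Luu et al. (2025) introduced a variance-reduced version, SVRGVI. Their main convergence result (their Thms. 3 and 4) is the subject of this paper.

Its existing proof has three layers. The first is a one-step inequality, obtained from BW calculus and convexity of the entropy along generalized geodesics (Diao et al., 2023, Lem. 5.1). The second couples the iterate $\mu_k$ with $\hat\pi$ to bound the noise by an affine function of $W_2^2(\mu_k,\hat\pi)$, extending Lem. 5.6 of the same paper. The third solves the resulting recursion, which needs exponential weights in the convex case and a very small step size in the strongly convex case. Kim et al. (2026) sharpened the strongly convex analysis of SGVI, again by comparing the stochastic gradient with the gradient at the optimum.

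We observe that no such comparison is needed. The noise is controlled by $\operatorname{Tr}(S_k^2\Sigma_k)$, where $S_k$ is the sampled Hessian and $\Sigma_k$ is the current covariance. The forward step replaces $\Sigma_k$ by $(I-\eta S_k)\Sigma_k(I-\eta S_k)$, so a noisy iteration removes a large amount of trace. The backward step restores at most $2\eta d$ of it.

**Contributions.**

- **Lem. 1 and Lem. 2** give a one-step inequality whose error term is a constant. Matrix algebra replaces the first layer above, and a scalar inequality replaces the coupling estimate of the second.
- **Thm. 1 and Thm. 2** follow from a plain telescoping sum and a geometric series, so the third layer disappears. They imply the bounds of Luu et al.

No lemma of the papers above is assumed.

## 2 Background

Matrices carry the Frobenius inner product, $Z\sim\mathcal N(0,I)$, and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. For a $C^1$ map $G:\mathbb R^d\to\mathbb R^d$ with bounded Jacobian $DG$, Stein's identity and the Gaussian Poincaré inequality state that
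$$
\mathbb E[G(Z)Z^\top]=\mathbb E\,DG(Z),\qquad \operatorname{Var}G(Z)\le \mathbb E\|DG(Z)\|^2. \tag{1}
$$
As in the earlier analyses, $V$ is $C^2$ and $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha\ge0$.

### 2.1 Bures–Wasserstein geometry

For $\mu=\mathcal N(m,\Sigma)$ and $\nu=\mathcal N(m_\nu,\Sigma_\nu)$ in $\mathrm{BW}(\mathbb R^d)$,
$$
W_2^2(\mu,\nu)=\|m-m_\nu\|^2+\mathcal B^2(\Sigma,\Sigma_\nu),\qquad \mathcal B^2(\Sigma,\Sigma_\nu)=\operatorname{Tr}\big(\Sigma+\Sigma_\nu-2(\Sigma^{1/2}\Sigma_\nu\Sigma^{1/2})^{1/2}\big). \tag{2}
$$
The optimal transport map is $u\mapsto m_\nu+T(u-m)$ for a symmetric matrix $T\succ0$ (see Bhatia et al., 2019).

We say that $x=(m,A)\in\mathbb R^d\times\mathbb R^{d\times d}$ *represents* $\mu$ if $AA^\top=\Sigma$, that is, if $m+AZ\sim\mu$. Note that $\mathbb E\|u+UZ\|^2=\|(u,U)\|^2$. Hence $W_2(\mu,\nu)\le\|x-y\|$ whenever $x$ and $y$ represent $\mu$ and $\nu$. Equality holds for $y=(m_\nu,TA)$, which we call the representative of $\nu$ *aligned* with $x$.

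In these coordinates, $\mathscr H(\mu)=-\log|\det A|+\text{const}$ and $\mathbb E_\mu V=f(x):=\mathbb EV(m+AZ)$. Averaging Taylor's inequalities for $V$ over $Z$ gives
$$
\tfrac\alpha2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\beta2\|y-x\|^2, \tag{3}
$$
and Stein's identity gives
$$
\nabla f(x)=\big(\mathbb E_\mu\nabla V,\ (\mathbb E_\mu\nabla^2V)A\big). \tag{4}
$$
The gradient of $\log|\det A|$ is $A^{-\top}$, so stationarity in $A$ at the minimizer reads
$$
\hat\Sigma^{-1}=\mathbb E_{\hat\pi}\nabla^2V,\qquad\text{whence}\qquad \alpha I\preceq\hat\Sigma^{-1}\preceq\beta I. \tag{5}
$$

### 2.2 Stochastic variance-reduced Gaussian VI

SVRGVI starts from a fixed $\mu_0\in\mathrm{BW}(\mathbb R^d)$. Given $\mu_k=\mathcal N(m_k,\Sigma_k)$ and a coefficient $c_k$ determined by the past, it draws $X_k\sim\mu_k$ and sets
$$
\begin{aligned}
\tilde b_k&=\nabla V(X_k)-c_k\Sigma_k^{-1}(X_k-m_k),\qquad S_k=\nabla^2V(X_k),\\
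m_{k+1}&=m_k-\eta\tilde b_k,\qquad \Sigma_{k+\frac12}=(I-\eta S_k)\Sigma_k(I-\eta S_k),\\
\Sigma_{k+1}&=\tfrac12\Big(\Sigma_{k+\frac12}+2\eta I+\big[\Sigma_{k+\frac12}(\Sigma_{k+\frac12}+4\eta I)\big]^{1/2}\Big).
\end{aligned} \tag{6}
$$
We write $\mu_{k+\frac12}=\mathcal N(m_{k+1},\Sigma_{k+\frac12})$, and $\mathbb E_k$, $\operatorname{Var}_k$ for expectation and variance given $X_0,\dots,X_{k-1}$. The variance reduction hypothesis is
$$
\operatorname{Var}_k\tilde b_k\le\tau_k\operatorname{Var}_k\nabla V(X_k),\qquad 0\le\tau_k\le1,\qquad k=0,\dots,N-1. \tag{7}
$$
We allow $\tau_k=1$, which includes SGVI ($c_k=0$). Put
$$
\tau=\max_k\|\tau_k\|_\infty,\quad \tau_E=\max_k\mathbb E\tau_k,\quad \lambda=\lambda_{\max}(\hat\Sigma),\quad C=24\beta^3\lambda,\quad w_k=\mathbb EW_2^2(\mu_k,\hat\pi).
$$

Luu et al. (2025, Thms. 3 and 4) prove the following, where $\lesssim$ means that the inequality holds asymptotically as $\eta\to0$.

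- **Convex.** For $\eta\le1/(2\beta)$,
$$
\mathbb E\min_{1\le k\le N}\mathcal F(\mu_k)-\mathcal F(\hat\pi)\lesssim\frac{e}{1+C\eta^2(1-\tau)/2}\Big(\frac1{2\eta N}+\frac{C\eta}2\Big)w_0+3\eta\beta d(1+\tau_E). \tag{8}
$$
- **Strongly convex.** For $\alpha>0$ and $\eta\le\alpha^2/(48\beta^3)$,
$$
w_N\lesssim\exp\Big(-\frac{N(3-\tau)\eta\alpha}4\Big)w_0+\frac{24(1+\tau_E)\beta\eta d}{(3-\tau)\alpha}. \tag{9}
$$

## 3 Theory

Throughout, we assume (7) and $0<\eta<1/\beta$, so all covariances in (6) are positive definite. We set
$$
h=\eta\beta,\qquad \gamma=\frac{(1+\tau)h}{(1-h)^2}.
$$
The first lemma collects what we need about the backward step.

**Lemma 1 (Backward step).** *Let $x'$ represent $\mu_{k+\frac12}$. There is a representative $x^+$ of $\mu_{k+1}$ such that, for all $\nu\in\mathrm{BW}(\mathbb R^d)$,*
$$
W_2^2(\mu_{k+1},\nu)+2\eta\big(\mathscr H(\mu_{k+1})-\mathscr H(\nu)\big)\le W_2^2(\mu_{k+\frac12},\nu)-\|x'-x^+\|^2. \tag{10}
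$$
*Moreover,*
$$
\operatorname{Tr}\Sigma_{k+\frac12}\le\operatorname{Tr}\Sigma_{k+1}\le\operatorname{Tr}\Sigma_{k+\frac12}+2\eta d. \tag{11}
$$

The proof, in Appendix A.1, expands one square. The next lemma is the core of the argument, and the minimizer $\hat\pi$ plays no role in it.

**Lemma 2 (The trace absorbs the noise).** *Fix $\nu\in\mathrm{BW}(\mathbb R^d)$, and for $\mu=\mathcal N(m,\Sigma)$ let*
$$
\Phi_\nu(\mu)=W_2^2(\mu,\nu)+\gamma\operatorname{Tr}\Sigma .
$$
*Then*
$$
\mathbb E_k\big[\Phi_\nu(\mu_{k+1})+2\eta\big(\mathcal F(\mu_{k+1})-\mathcal F(\nu)\big)\big]\le(1-\alpha\eta)\,\Phi_\nu(\mu_k)+2\eta\gamma d. \tag{12}
$$

We prove Lem. 2 in Appendix A.2. Since $\Phi_\nu\ge0$ and $\mathcal F\ge\mathcal F(\hat\pi)$, it shows by induction that $\Phi_\nu(\mu_k)$ and $\mathcal F(\mu_k)$ are integrable. Each theorem now corresponds to one choice of $\nu$.

**Theorem 1 (Convex case).** *For every $N\ge1$,*
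$$
\frac1N\sum_{k=1}^N\mathbb E\mathcal F(\mu_k)-\mathcal F(\hat\pi)\le\frac{(1+\gamma)w_0}{2\eta N}+\gamma d+\gamma^2\beta\operatorname{Tr}\hat\Sigma. \tag{13}
$$
*In particular, (8) holds. It holds with $\le$ in place of $\lesssim$ as soon as $\eta\le2\beta/C$, for all $N$ and $\mu_0$.*

The proof, in Appendix A.3, takes $\nu$ to be a slight dilation of $\hat\pi$.

**Theorem 2 (Strongly convex case).** *Let $\alpha>0$, $N\ge1$ and $\theta=\min\{1,2Nh\}$. Then*
$$
w_N\le(1+2\gamma\theta)(1-\alpha\eta)^Nw_0+\frac{2\gamma d}\alpha. \tag{14}
$$
*In particular, (9) holds with $\le$ in place of $\lesssim$ for all $\eta\le\alpha^2/(48\beta^3)$.*

The proof, in Appendix A.4, takes $\nu=\hat\pi$.

**Remark 1.** As $\eta\to0$, the noise terms in (13) and (14) are asymptotic to $(1+\tau)\eta\beta d$ and $2(1+\tau)\eta\beta d/\alpha$. These are smaller than those in (8) and (9) for all $\tau$ and $\tau_E$. The term $C\eta w_0$ of (8) is absent. Thm. 2 allows steps of order $1/\beta$, compared with $\alpha^2/\beta^3$ in Luu et al. (2025) and, for SGVI, $\alpha/\beta^2$ in Kim et al. (2026).

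**Remark 2.** Two complements, neither needed for Thms. 1 and 2, are given in Appendix A.5.

(a) Although (8) is an asymptotic statement, its original proof gives a finite bound whenever $C\eta^2\le1$. In fact (8) holds with $\le$ on that whole range.

(b) The two criteria of Luu et al. for variance reduction to occur (their Thms. 1 and 2) follow in a few lines from Stein's identity.

## 4 Discussion

Several ingredients are borrowed.

- Property (3) goes back to Challis and Barber (2013) and Domke (2020). Park et al. (2026) recently used it with triangular and symmetric factors. Yi and Liu (2023) related unconstrained factors to the BW gradient flow.
- The closed form of the backward step is due to Wibisono (2018). Inequality (10) is the Gaussian case of a known inequality for Wasserstein proximal steps (Ambrosio et al., 2005; Salim et al., 2020).
- Step 1 of Appendix A.2 is the usual stochastic proximal gradient computation, and it reproves the stochastic case of Lem. 5.1 of Diao et al. (2023). The use of the Poincaré inequality in Step 2 follows Diao et al. and Luu et al.
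- Adding a noise-controlling quantity to a Lyapunov function is a familiar device in stochastic optimization (Gorbunov et al., 2020).

To our knowledge, two points are new. The covariance trace can serve as that noise-controlling quantity, and dilating $\hat\pi$ recenters the resulting Lyapunov function at the optimum. The first point relies on the covariance being updated with a sampled Hessian lying between $0$ and $\beta I$. We make no claim for estimators that use only gradients of $V$.

## 5 Conclusion

The matrix that creates the noise in SVRGVI also contracts the covariance. Recording this contraction in the Lyapunov function reduces both convergence theorems to the single inequality (12), valid for all $\eta<1/\beta$.

## A Theory

### A.1 Proof of Lemma 1

The last line of (6) keeps the eigenvectors of $\Sigma_{k+\frac12}$. It replaces each eigenvalue $s>0$ by the root $r>s+\eta$ of $(r-\eta)^2=sr$. Hence $K:=I-\eta\Sigma_{k+1}^{-1}\succ0$ and
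$$
\Sigma_{k+\frac12}=K\Sigma_{k+1}K=\Sigma_{k+1}-2\eta I+\eta^2\Sigma_{k+1}^{-1}.
$$
Together with $r>s$, this gives (11).

Write $x'=(m_{k+1},A')$ and set $A^+=K^{-1}A'$. Then $x^+=(m_{k+1},A^+)$ represents $\mu_{k+1}$, and
$$
A^+-A'=\eta\Sigma_{k+1}^{-1}A^+=\eta(A^+)^{-\top}.
$$
Let $z=(m_\nu,TA')=(m_\nu,TKA^+)$ be the representative of $\nu$ aligned with $x'$. The matrix $TK$ is similar to $T^{1/2}KT^{1/2}\succ0$, so its eigenvalues are positive. Applying $t-1\ge\log t$ to them,
$$
\begin{aligned}
\|x'-z\|^2-\|x'-x^+\|^2-\|x^+-z\|^2&=2\langle x^+-x',z-x^+\rangle=2\eta\operatorname{Tr}(TK-I)\\
&\ge2\eta\log\det(TK)=2\eta\big(\mathscr H(\mu_{k+1})-\mathscr H(\nu)\big).
\end{aligned}
$$
Since $\|x'-z\|=W_2(\mu_{k+\frac12},\nu)$ and $\|x^+-z\|\ge W_2(\mu_{k+1},\nu)$, (10) follows. ∎

### A.2 Proof of Lemma 2

Let $A=\Sigma_k^{1/2}$ and $x=(m_k,A)$, and let $y$ be the representative of $\nu$ aligned with $x$. Both $x$ and $y$ are determined before $X_k$ is drawn. Put $g=(\tilde b_k,S_kA)$ and $\xi=g-\nabla f(x)$. By (4), $\mathbb E_k\xi=0$. By (6), $x'=x-\eta g$ represents $\mu_{k+\frac12}$. Take $x^+$ from Lem. 1.

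*Step 1: descent.* From (10) and $W_2(\mu_{k+\frac12},\nu)\le\|x'-y\|$,
$$
\begin{aligned}
W_2^2(\mu_{k+1},\nu)+2\eta\big(\mathscr H(\mu_{k+1})-\mathscr H(\nu)\big)&\le\|x'-y\|^2-\|x'-x^+\|^2\\
&=\|x-y\|^2-\|x^+-x\|^2-2\eta\langle g,x^+-y\rangle .
\end{aligned}
$$
The upper bound in (3) at $x^+$ and the lower bound at $y$ give
$$
2\eta\big(f(x^+)-f(y)\big)\le2\eta\langle\nabla f(x),x^+-y\rangle+h\|x^+-x\|^2-\alpha\eta\|x-y\|^2 .
$$
Adding the two inequalities and completing the square in $x^+-x$,
$$
\begin{aligned}
&W_2^2(\mu_{k+1},\nu)+2\eta\big(\mathcal F(\mu_{k+1})-\mathcal F(\nu)\big)\\
&\quad\le(1-\alpha\eta)\|x-y\|^2-2\eta\langle\xi,x-y\rangle-2\eta\langle\xi,x^+-x\rangle-(1-h)\|x^+-x\|^2\\
&\quad\le(1-\alpha\eta)W_2^2(\mu_k,\nu)-2\eta\langle\xi,x-y\rangle+\frac{\eta^2}{1-h}\|\xi\|^2 .
\end{aligned}
$$

*Step 2: the size of the noise.* The term $\langle\xi,x-y\rangle$ has conditional mean zero. By (7) and the Poincaré inequality for $G(u)=\nabla V(m_k+Au)$,
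$$
\mathbb E_k\|\xi\|^2=\operatorname{Var}_k\tilde b_k+\operatorname{Var}_k(S_kA)\le(\tau+1)\,\mathbb E_k\|S_kA\|^2 .
$$
Therefore
$$
\mathbb E_k\big[W_2^2(\mu_{k+1},\nu)+2\eta\big(\mathcal F(\mu_{k+1})-\mathcal F(\nu)\big)\big]\le(1-\alpha\eta)W_2^2(\mu_k,\nu)+\frac{(1+\tau)\eta^2}{1-h}\,\mathbb E_k\operatorname{Tr}(S_k^2\Sigma_k). \tag{15}
$$

*Step 3: absorbing the noise.* Every eigenvalue $s$ of $\eta S_k$ lies in $[\alpha\eta,h]$, so
$$
\tfrac{1-h}h\,s^2\le s(1-s)\le(1-\alpha\eta)-(1-s)^2 .
$$
Thus $\frac{1-h}h\eta^2S_k^2\preceq(1-\alpha\eta)I-(I-\eta S_k)^2$. Take the inner product with $\gamma\Sigma_k\succ0$ and use (11):
$$
\begin{aligned}
\frac{(1+\tau)\eta^2}{1-h}\operatorname{Tr}(S_k^2\Sigma_k)&\le\gamma\big[(1-\alpha\eta)\operatorname{Tr}\Sigma_k-\operatorname{Tr}\Sigma_{k+\frac12}\big]\\
&\le\gamma\big[(1-\alpha\eta)\operatorname{Tr}\Sigma_k-\operatorname{Tr}\Sigma_{k+1}+2\eta d\big].
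\end{aligned}
$$
Substituting into (15) gives (12). ∎

### A.3 Proof of Theorem 1

Take $\nu=\mathcal N(\hat m,(1+\gamma)^2\hat\Sigma)$. By (2), for $\mu=\mathcal N(m,\Sigma)$,
$$
\Phi_\nu(\mu)=\|m-\hat m\|^2+(1+\gamma)\mathcal B^2(\Sigma,\hat\Sigma)+\gamma(1+\gamma)\operatorname{Tr}\hat\Sigma .
$$
Hence $\Phi_\nu(\mu_0)-\Phi_\nu(\mu_N)\le(1+\gamma)w_0$. Summing the expectation of (12) with $\alpha=0$ gives
$$
\frac1N\sum_{k=1}^N\mathbb E\mathcal F(\mu_k)-\mathcal F(\nu)\le\frac{(1+\gamma)w_0}{2\eta N}+\gamma d .
$$
Now apply (3)–(5) to the pair $(\hat m,\hat\Sigma^{1/2})$, $(\hat m,(1+\gamma)\hat\Sigma^{1/2})$:
$$
\mathcal F(\nu)-\mathcal F(\hat\pi)\le\gamma d+\tfrac12\gamma^2\beta\operatorname{Tr}\hat\Sigma-d\log(1+\gamma)\le\gamma^2\beta\operatorname{Tr}\hat\Sigma .
$$
The last step uses $\gamma-\log(1+\gamma)\le\gamma^2/2$ and $d\le\beta\operatorname{Tr}\hat\Sigma$. This proves (13).

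To deduce (8), let $\eta\le2\beta/C$, that is, $h\beta\lambda\le1/12$. Since $\beta\lambda\ge1$, we have $h\le1/12$. It follows that $\gamma\le2.4h$ and $\gamma\le\gamma\beta\lambda\le0.2$. So the right side of (13) is at most
$$
\frac{1.2\,w_0}{2\eta N}+3\eta\beta d .
$$
Also $C\eta^2\le2h\le1/6$, so the prefactor $e/(1+C\eta^2(1-\tau)/2)$ exceeds $1.2$. A minimum is at most an average, and (8) follows. ∎

### A.4 Proof of Theorem 2

Take $\nu=\hat\pi$ and $q=1-\alpha\eta$. Dropping the nonnegative objective gap in (12) and iterating,
$$
w_N+\gamma\,\mathbb E\operatorname{Tr}\Sigma_N\le q^N(w_0+\gamma\operatorname{Tr}\Sigma_0)+(1-q^N)\frac{2\gamma d}\alpha .
$$
By (6), (11) and Bernoulli's inequality, $\operatorname{Tr}\Sigma_N\ge(1-h)^{2N}\operatorname{Tr}\Sigma_0\ge q^N(1-\theta)\operatorname{Tr}\Sigma_0$. Hence
$$
w_N\le q^N(w_0+\gamma\theta\operatorname{Tr}\Sigma_0)+(1-q^N)\frac{2\gamma d}\alpha .
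$$
The triangle inequality for aligned representatives and (5) give $\operatorname{Tr}\Sigma_0\le2w_0+2\operatorname{Tr}\hat\Sigma\le2w_0+2d/\alpha$. As $\theta\le1$, this proves (14).

To deduce (9), let $\eta\le\alpha^2/(48\beta^3)$. Then $h\le\alpha/(48\beta)$ and $\gamma\le2(1+\tau)h$, so
$$
2\gamma\theta\le8(1+\tau)Nh^2\le\tfrac14(1+\tau)N\alpha\eta .
$$
Therefore $(1+2\gamma\theta)q^N\le\exp(-N(3-\tau)\eta\alpha/4)$. Finally, $2\gamma d/\alpha\le8\beta\eta d/\alpha$, which is at most the last term of (9). ∎

### A.5 Proof of Remark 2

*(a)* For this extension only, we compare with the optimum in the manner of Diao et al. (2023, Lem. 5.6). Use the notation of A.2 with $\nu=\hat\pi$, and write $y=(\hat m,B)$, $W=\|x-y\|$ and $H=\mathbb E_kS_k$.

By (3), $\nabla f$ is $\beta$-Lipschitz, so $\|HA-\hat\Sigma^{-1}B\|\le\beta W$. We also have $\|A-B\|\le W$, $\|\hat\Sigma^{-1}B\|^2\le\beta d$ and $\|B\|^2\le\lambda d$. Expanding around $\langle\hat\Sigma^{-1}B,B\rangle=d$ and using $\beta\lambda\ge1$,
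$$
\beta^{-1}\mathbb E_k\operatorname{Tr}(S_k^2\Sigma_k)\le\langle HA,A\rangle\le d+\sqrt{\beta d}\,W+\beta\sqrt{\lambda d}\,W+\beta W^2\le2d+2\beta^2\lambda W^2 .
$$
If $C\eta^2\le1$, then $h\le1/4$ and $(1+\tau)/(1-h)\le3$. So (15) gives
$$
w_{k+1}\le(1+C\eta^2)w_k-\varepsilon,\qquad \varepsilon:=2\eta\Big(\min_{1\le j\le N}\mathbb E\mathcal F(\mu_j)-\mathcal F(\hat\pi)-3\eta\beta d\Big).
$$
Suppose $\varepsilon>(1/N+C\eta^2)w_0$. Then by induction $w_k\le w_0$ and $w_{k+1}<w_k-w_0/N$, so $w_N<0$, which is impossible. Hence $\varepsilon\le(1/N+C\eta^2)w_0$. This implies (8), whose prefactor is at least $2e/3>1$.

*(b)* This is the argument of Luu et al. in matrix form. It needs only that Stein's identity applies to $\nabla V$, and no convexity. Let $X=m+AZ\sim\mu$ and $c>0$. The control variate $\Sigma^{-1}(X-m)=A^{-\top}Z$ is centered with variance $\operatorname{Tr}\Sigma^{-1}$, and
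$$
\mathbb E\langle\nabla V(X),A^{-\top}Z\rangle=\operatorname{Tr}\big(A^{-1}(\mathbb E_\mu\nabla^2V)A\big)=\mathbb E_\mu\Delta V .
$$
Subtracting $cA^{-\top}Z$ from $\nabla V(X)$ therefore lowers the variance by $cQ$, where $Q=2\mathbb E_\mu\Delta V-c\operatorname{Tr}\Sigma^{-1}$.

Suppose $\Delta V$ is $\ell$-Lipschitz, which is how the smoothness hypothesis of their Thm. 1 is used. An optimal coupling and the identity in (5) give
$$
Q\ge(2-c)\operatorname{Tr}\hat\Sigma^{-1}-2\ell\,W_2(\mu,\hat\pi)-c\,\big|\operatorname{Tr}\Sigma^{-1}-\operatorname{Tr}\hat\Sigma^{-1}\big| .
$$
If instead $V$ is $\alpha$-strongly convex, then $Q\ge2\alpha d-c\operatorname{Tr}\Sigma^{-1}$. The conditions of their Thms. 1 and 2 say exactly that these respective lower bounds are positive. ∎
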